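\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Location alone asymptotically matches central allocation\\ for small dimensional facilities in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner places $\rho$ identical facilities in a planar region, and every customer uses the one whose root point is nearest in the Euclidean distance. The resulting loads must respect capacity bounds, which may force them to be exactly equal. We prove that this bilevel problem is feasible for all large $\rho$ and that its optimal value has the same limit as that of a planner who can also dictate the allocation. We identify the limit. The region is assumed bi-Lipschitz to a disc, the demand density bounded between positive constants, and the congestion cost convex. The facilities are either points or, if the density is Lipschitz, sets whose diameter is a small fixed multiple of $\rho^{-1/2}$. For uniform demand, the loads can be made exactly equal with all but $O(\sqrt\rho\log\rho)$ cells being regular hexagons. Examples show that the main result fails for large facilities and for disconnected demand, and that equal loads have an asymptotic price when the largest distance is minimized.
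\end{abstract}

\section{Introduction}

In a location-allocation problem one decides where to put a number of servers and which customers each of them attends. In many public services the planner controls only the first decision, because customers choose for themselves. Mallozzi, Puerto and Rodr\'iguez-Madrena \cite{MPR}, building on \cite{MP}, modelled this situation as a bilevel problem for \emph{dimensional facilities}, which occupy land, cannot overlap and displace the demand beneath them. They proved existence of optimal solutions and convergence of a grid approximation. In their experiments, with up to ten facilities, steep congestion costs are used to push the loads towards prescribed values.

This raises a basic question about the model. Can the planner control the loads through the locations alone, and how much is lost by not controlling the allocation? If access charges could be chosen freely, optimal transport would provide charges that induce any prescribed loads at the least distribution cost \cite{AHA,GKPR}. In the bilevel model the charges are fixed. When they are equal and distances are Euclidean, the market areas must form an ordinary Voronoi diagram.

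Voronoi diagrams with balanced cells have been studied under the name of equitable location, through bounds and heuristics \cite{BBKW,SD}. Pavone, Arsie, Frazzoli and Bullo \cite{PAFB} proved that an exactly equitable diagram exists for uniform demand on a convex region, and that it may fail to exist for non-uniform demand on a line. Numerical work \cite{BLM,BFL} suggests that nearly equal areas can be imposed with little increase in cost.

Sharp asymptotic results are available when the allocation is not required to be both balanced and Voronoi. Without load constraints, hexagonal market areas are optimal by the moment theorem of L.~Fejes T\'oth \cite{FT,Gruber}. Costs depending on the loads are treated in \cite{BJM,BC}. The closest result is due to Quattrocchi \cite{Qu}, for point facilities, equal loads, a dictated allocation and the $p$-th power of the distance. In the plane he finds the limit of the rescaled cost for general densities if $1\le p<2$, and for uniform densities if $p\ge1$.

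These results do not settle the bilevel problem. Hexagonal patches must be joined to each other and to the boundary of the region. With a dictated allocation, the demand along the seams can simply be cut into pieces of the right mass. With free choice, moving one facility changes the loads of all its neighbours. Under tight capacities, a single wrong cell makes the placement infeasible.

We make three contributions. First, we construct Voronoi diagrams in which every cell has exactly the required mass and almost every cell is nearly a regular hexagon (Theorem \ref{thm:place}). Second, we deduce that the bilevel and the centralized problems have the same limit value (Theorem \ref{thm:main}, the main result). This holds with installation, lost demand and convex congestion costs, and with capacities that may leave no slack. It requires Euclidean distances, a density bounded between positive constants on a region bi-Lipschitz to a disc, and identical facilities. These are points or, for Lipschitz densities, small sets covering a fixed fraction of the region. Third, we show that restrictions on the size and on the demand are necessary, and that the minimax objective of \cite{SD} behaves differently.

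Section 2 presents the model and a lower bound. Section 3 contains the construction. Section 4 proves the main result and gives the examples, and Section 5 draws some conclusions.

\section{A bilevel model and its limit problem}

\subsection{Bilevel and centralized approaches}

We use the service point case of \cite{MPR}, with identical facilities and equal access charges. We add capacity bounds, and we charge the distribution cost to the planner. Area is denoted by $|\cdot|$. The following assumptions hold throughout, except where an example says otherwise.

\begin{description}
\item[Assumption 1.] The region $\Omega\subset\mathbb R^2$ is a bi-Lipschitz image of the closed unit disc, for instance a convex body. The demand $D$ is a measurable probability density on $\Omega$ with $0<D_-\le D\le D_+<\infty$.
\item[Assumption 2.] The shape $P$ is either $\{0\}$ or the closure of a bounded connected open set, with $0\in P$ and $|\partial P|=0$. In the second case $D$ is Lipschitz. We write $\alpha=|P|$ and assume $\alpha D_+\le1/2$.
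\item[Assumption 3.] The function $f:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing and unbounded. The installation cost $I:\Omega\to\mathbb R$ and the lost demand cost $L:[0,1]\to\mathbb R$ are continuous. The congestion cost $C:[s_-,s_+]\to\mathbb R$ is convex and continuous, where $0<s_-\le1\le s_+<\infty$.
\end{description}

A \emph{suitable solution} is a tuple $Q=(q_1,\dots,q_\rho)$ of distinct root points such that the facilities $P_i=q_i+\rho^{-1/2}P$ lie in $\Omega$ and have disjoint interiors. Together they occupy area $\alpha$. The region to be served is $\Omega(Q)=\Omega\setminus\bigcup_iP_i$, and its demand is $m(Q)=\int_{\Omega(Q)}D$. For a partition $A=(A_1,\dots,A_\rho)$ of $\Omega(Q)$, the \emph{share} of facility $i$ is its load divided by the average load:
\[
s_i=\frac{\rho}{m(Q)}\int_{A_i}D .
\]
The pair $(Q,A)$ is \emph{feasible} if $s_-\le s_i\le s_+$ for all $i$. If $s_-=1$ or $s_+=1$, this means that all loads are exactly equal. The cost of a feasible pair is
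\[
\mathcal F(Q,A)=\sum_{i}\int_{A_i}f(\sqrt\rho\,|q-q_i|)D(q)\,dq+\frac1\rho\sum_{i}\big[I(q_i)+C(s_i)\big]+L(1-m(Q)).
\]
The first sum is the \emph{distribution cost}.

The best reply $\widehat A(Q)$ assigns each customer to the nearest root point. It is unique up to null sets. The values of the bilevel and the centralized problems are
\[
\mathrm{BL}_\rho=\inf\{\mathcal F(Q,\widehat A(Q)):(Q,\widehat A(Q))\text{ feasible}\},\qquad
\mathrm{CP}_\rho=\inf\{\mathcal F(Q,A):(Q,A)\text{ feasible}\}.
\]
Clearly $\mathrm{CP}_\rho\le\mathrm{BL}_\rho$.

\subsection{A lower bound via the moment theorem}

In the limit, a placement is described by the probability density $\sigma$ of its root points. Put
\[
m_\sigma=1-\alpha\int_\Omega D\sigma,\qquad s_\sigma=\frac{D(1-\alpha\sigma)}{m_\sigma\,\sigma}.
\]
We call $\sigma$ \emph{admissible} if $s_-\le s_\sigma\le s_+$ almost everywhere. Since $m_\sigma\in[1/2,1]$ and $\sigma=D/(m_\sigma s_\sigma+\alpha D)$, admissible densities satisfy
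\begin{equation}\label{eq:bounds}
\sigma_-:=D_-/(s_++1)\le\sigma\le2D_+/s_-=:\sigma_+ .
\end{equation}
Also $\int s_\sigma\sigma=1$. Exactly one density has $s_\sigma\equiv1$, namely
\begin{equation}\label{eq:equit}
\sigma^e=\frac{D}{m^e+\alpha D},\qquad\text{where $m^e\in[1/2,1]$ is determined by }\int_\Omega\sigma^e=1 .
\end{equation}
Let $H(a)$ be a regular hexagon of area $a$ centred at $0$, and define
\begin{gather*}
G(\sigma)=\int_{H(1/\sigma)}f(|x|)\,dx-\int_Pf(|x|)\,dx,\\
\mathcal F_\infty(\sigma)=\int_\Omega\big[D\,G(\sigma)+I+C(s_\sigma)\big]\sigma\,dq+L(1-m_\sigma).
\end{gather*}

We use the moment theorem \cite{FT} in the form stated in \cite{Gruber}. If $\phi$ is non-decreasing, $S$ is a convex polygon with at most six sides and $Y$ is any set of $n$ points in the plane, then
\begin{equation}\label{eq:moment}
\int_S\phi(\dist(q,Y))\,dq\ge n\int_{H(|S|/n)}\phi(|x|)\,dx .
\end{equation}
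The next proof is the usual localization of this inequality; compare \cite{BJM,Qu}.

\begin{Thm}\label{thm:lower}
If $\liminf_\rho\mathrm{CP}_\rho<\infty$, there is an admissible $\sigma$ with $\mathcal F_\infty(\sigma)\le\liminf_\rho\mathrm{CP}_\rho$.
\end{Thm}

\begin{proof}
Take feasible pairs whose costs converge to the lower limit. Along a subsequence, $m(Q)\to m\ge1/2$ and
\[
\frac1\rho\sum_i\delta_{q_i}\rightharpoonup\nu,\qquad
\frac1\rho\sum_is_i\delta_{q_i}\rightharpoonup s\nu,\qquad
\frac1\rho\sum_iC(s_i)\delta_{q_i}\rightharpoonup\chi\nu,
\]
with $s_-\le s\le s_+$. Comparison with the affine minorants of $C$ gives $\chi\ge C(s)$.

The demand that travels farther than a fixed $\eta>0$ is $O(1/f(\eta\sqrt\rho))$, which tends to $0$. So the served demand converges weakly to $ms\nu$. The lost demand converges weakly to $\alpha D\nu$. Hence $D\,dq=(ms+\alpha D)\nu$. It follows that $\nu$ has an admissible density $\sigma$, with $m=m_\sigma$ and $s=s_\sigma$. This handles all terms but the distribution cost.

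Fix $t_0>0$, let $\phi(t)=f(\min(t,t_0))$, and let $\bar\phi(a)$ be the mean of $\phi(|x|)$ over $H(a)$. Let $\psi$ be a weak-$*$ limit point of the bounded functions $\phi(\sqrt\rho\dist(\cdot,Q))$. On a square $S\subset\Omega$, these functions depend only on the root points within $t_0/\sqrt\rho$ of $S$. The number of such points divided by $\rho$ tends to $\nu(S)$. By \eqref{eq:moment}, the mean of $\psi$ over $S$ is at least $\bar\phi(|S|/\nu(S))$. Shrinking $S$ gives $\psi\ge\bar\phi(1/\sigma)$ almost everywhere. Taking $t_0$ large, we obtain
\[
\liminf\int_\Omega f(\sqrt\rho\dist(q,Q))D\,dq\ge\int_\Omega D\sigma\int_{H(1/\sigma)}f(|x|)\,dx\,dq .
\]
The part of the left integral lying under the facilities is at most $\sum_i\int_{P_i}f(\sqrt\rho|q-q_i|)D$, which tends to $\int_\Omega D\sigma\cdot\int_Pf(|x|)\,dx$. Subtracting it completes the proof.
\end{proof}

\section{An exactly balanced hexagonal scheme}

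In this section we work in $\Omega_\rho=\sqrt\rho\,\Omega$. Fix any $0<\sigma_-\le\sigma_+$, and let $\sigma:\Omega_\rho\to[\sigma_-,\sigma_+]$ be measurable with total mass $\rho$. We write $\sigma(Z)=\int_Z\sigma$. Root points are called \emph{sites}, and $V_i$ is the Voronoi cell in $\Omega_\rho$ of the site $x_i$. We want every cell to have mass one, or a prescribed mass close to one.

Most sites will lie in large triangular patches of the hexagonal pattern. Each patch is enclosed by a \emph{wall}, a dense chain of sites with long thin cells pointing outwards. The remaining area is served by small, nearly circular walls. The gaps along a wall divide its mass among its sites, and small deformations of the walls transfer mass between neighbours. Each equation will have its own control variable, and a fixed point argument will solve all of them together.

The constants $K$, $c>0$ and those in $O(\cdot)$ depend only on $\Omega$ and $\sigma_\pm$, and may change from line to line. We choose a small $\varepsilon$, a large $M$, and then a large length $\ell$. We put $r=\ell/4$. Here $o(1)$ is a quantity that tends to $0$ as $\ell\to\infty$ with $\varepsilon$ and $M$ fixed, uniformly in everything else. Finally, $\rho\ge\rho_0(\ell)$. It is essential that $\ell$ does not depend on the sizes of the patches.

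\subsection{Hexagonal patches}

Let $\mathbb T$ be the triangular lattice of spacing one. Let $\Delta$ be an equilateral triangle bounded by lattice lines, of side $n\ge3$. The \emph{patch} is $\Delta\cap\mathbb T$. Its sites on $\partial\Delta$ are \emph{guards} and the others are \emph{inner sites}. Given a curve $\gamma$ around $\Delta$, the \emph{ideal cell} of a patch site $p$ is the set of points at least as close to $p$ as to $\gamma$ and to the other patch sites. It is convex.

For $0\le b'\le b$, let $E$ be the convex set obtained by pushing the sides of $\Delta$ outwards by $b$ and rounding the corners with arcs of radius $b'$. It contains the $b$-neighbourhood of $\Delta$. Fix a smooth function $\varphi_1\ge0$, not identically zero, supported in $[1/8,1/4]$. For a guard $i$, let $x$ be the abscissa measured from it along the side that leaves it counterclockwise. A \emph{bump} of amplitude $v_i$ displaces the facing straight part of $\partial E$ outwards by $v_i\varphi_1(x)$.

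\begin{Lem}\label{lem:patch}
There are absolute constants $0<b'<b$ with the following properties.
\begin{enumerate}[(a)]
\item For $\gamma=\partial E$, every ideal cell has area $\sqrt3/2$, and those of the inner sites are regular hexagons.
\item After bumps of small amplitudes, the ideal cell of guard $i$ has area $\sqrt3/2+c_0v_i+O(v_i^2)$, where $c_0>0$. This is uniform in $n$.
\item There is a linear map that assigns to each vector $y$, indexed by the inner sites, a displacement of the patch. For small $y$, it gives inner site $i$ a cell of area $\frac{\sqrt3}2(1+y_i)+O_n(|y|^2)$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Let $b>0$ solve $b-1/(12b)=\sqrt3/2$. Substitution shows that $9/10<b^2<1$. Points of $\Delta$ are within $1/\sqrt3<b$ of the patch, so $\gamma$ plays no role in $\Delta$. Thus inner cells are regular hexagons. Within $\Delta$, a corner guard receives area $\sqrt3/12$ and any other guard $\sqrt3/4$.

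The exterior of $\Delta$ consists of three half-strips over the sides and three wedges of angle $2\pi/3$. In a half-strip, the cell of a guard is bounded by the parabola of height $(b^2-x^2)/(2b)$. A guard that is not a corner therefore receives the further area
\[
\int_{-1/2}^{1/2}\frac{b^2-x^2}{2b}\,dx=\frac b2-\frac1{24b}=\frac{\sqrt3}4 .
\]
A corner guard receives the same total from its two half-strips, so it needs $\sqrt3/6$ from its wedge. For $b'=b$ it receives $\pi b^2/12<\sqrt3/6$. For $b'=0$ it receives
\[
\int_0^{\pi/3}\frac{b^2\,d\theta}{(1+\cos\theta)^2}=\frac{5b^2}{9\sqrt3}>\frac{\sqrt3}6,
\]
because $b^2>9/10$. By continuity, some $b'\in(0,b)$ gives equality.

(b) A point of $\partial E$ in the support of the $i$-th bump gives an active constraint only for the cell of guard $i$, at the point of the parabola with the same abscissa. There are finitely many local configurations, so small bumps affect no other cell, uniformly in $n$. Near that arc, the distance from $(x,x')$ to the bumped curve is $b-x'+v_i\varphi_1(x)+O(v_i^2)$. Hence the arc rises by $v_i\varphi_1(x)/(1+x'/|(x,x')|)+O(v_i^2)$. Integration in $x$ gives (b).

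(c) The area of an inner cell is a smooth function of small displacements $\xi_p$. Its differential is $\frac1{2\sqrt3}\sum_e e\cdot\xi_{p+e}$, where $p$ is its site and $e$ runs over the six unit vectors of $\mathbb T$. Fix one of them, $e_1$. Moving $p+e_1$ in direction $e_1$ changes the area at $p$ to first order. Every other site $p'$ whose area it changes has $p'\cdot e_1>p\cdot e_1$. These displacements give a triangular matrix with non-zero diagonal, so the differential has a right inverse.
\end{proof}

\subsection{Walls}

A \emph{wall} is a simple closed $C^1$ and piecewise $C^2$ curve $\gamma$, with outer unit normal $\mathbf n$ and curvature $\kappa$ (positive on convex arcs), such that:
\begin{itemize}
\item[(W1)] $|\kappa|\le K$, and the shorter arc between two points is at most $K$ times as long as their chord;
\item[(W2)] $(x'-x)\cdot\mathbf n(x)\le\zeta|x'-x|^2$ for all $x,x'\in\gamma$, where $\zeta\ell=o(1)$.
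\end{itemize}
By (W2), $\kappa\ge-2\zeta$. So $\lambda=1/(1+r\kappa)$ satisfies $c/\ell\le\lambda\le1+o(1)$. Put $\bar\lambda=\sup\lambda$. We parametrize by the arc length $u$ of the parallel curve $z=\gamma+r\mathbf n$. If $\tau$ is the unit tangent, then
\[
z'=\tau,\qquad\gamma'=\lambda\tau,\qquad\tau'=-\kappa\lambda\mathbf n,\qquad|\kappa\lambda|\le1/r .
\]

Cut the parameter circle at points $u_j$, with gaps $h_j=u_j-u_{j-1}\in(0,K/\ell]$, and let $z_j=z(u_j)$. The \emph{wall site} $x_j$ is the point at distance $r$ from both $z_{j-1}$ and $z_j$, on the inner side of their chord. Thus the bisector of $x_j$ and $x_{j+1}$ passes through $z_j$. Placing sites at intersections of circles in order to control a Voronoi diagram is a device from mesh generation; see \cite{VC}.

\begin{Lem}\label{lem:wall}
\begin{enumerate}[(a)]
\item $|x_j-z(u)|\ge r$ for all $u\notin(u_{j-1},u_j)$.
\item $|x_i-x_j|\ge ch_j^2/\ell^2$ for $i\ne j$.
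\item $|x_{j+1}-x_j|\le(1+o(1))\bar\lambda\,(h_j+h_{j+1})/2$.
\item The distances from a point to $\gamma$ and to the set of wall sites differ by $O(\ell^{-1})$. They differ by $O(\ell^{-2})$ if the point is at distance at least $c$ from $\gamma$.
\end{enumerate}
\end{Lem}

\begin{proof}
Write $x=x_j$ and $h=h_j$. The chord $z_{j-1}z_j$ is normal to $\mathbf n(\bar u)$ for some $\bar u\in(u_{j-1},u_j)$. This gives $|x-\gamma(\bar u)|\le h$, so $|x-\gamma(u)|\le3h$ on $[u_{j-1},u_j]$. The function $F(u)=\frac12|z(u)-x|^2$ equals $r^2/2$ at $u_{j-1}$ and at $u_j$, and
\[
F'=(\gamma-x)\cdot\tau,\qquad F''=\lambda+\kappa\lambda\,(x-\gamma)\cdot\mathbf n .
\]
Since $\lambda\ge c/\ell$, we have
\begin{equation}\label{eq:convex}
F''=(1+o(1))\lambda\qquad\text{wherever }|\gamma(u)-x|=O(1/\ell).
\end{equation}
Let $u^*$ minimize $F$ on $[u_{j-1},u_j]$. Then $x=\gamma(u^*)+\beta\mathbf n(u^*)$ for some $\beta$, and $0\le r^2/2-F(u^*)\le h^2$. Hence $0\le\beta\le2h^2/r$.

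(a) If $|\gamma(u)-\gamma(u^*)|\ge4h$, then (W2) gives
\[
|z(u)-\gamma(u^*)|^2\ge r^2+(1-2r\zeta)|\gamma(u)-\gamma(u^*)|^2\ge r^2+8h^2\ge(r+\beta)^2 .
\]
Otherwise the arc from $\gamma(u^*)$ to $\gamma(u)$ has length $O(h)$, by (W1). Along it $F$ is convex and increases from its minimum. It passes $u_{j-1}$ or $u_j$ on the way, so $F(u)\ge r^2/2$.

(b) At the midpoint $u$ of $[u_{j-1},u_j]$, \eqref{eq:convex} gives $|z(u)-x_j|\le r-ch^2/\ell^2$. By (a), $|z(u)-x_i|\ge r$.

(c) By \eqref{eq:convex} and Taylor's formula, $|F'|\le(1+o(1))\bar\lambda h/2$ at both ends of the interval. The points $x$ and $\gamma(u_j)$ lie on the circle of radius $r$ about $z_j$, so $|x-\gamma(u_j)|=(1+o(1))|F'(u_j)|$. The same argument bounds $|x_{j+1}-\gamma(u_j)|$, and we add the two bounds.

(d) Each wall site is within $O(\ell^{-3})$ of its foot $\gamma(u^*)$, and consecutive feet are $O(1/\ell)$ apart along $\gamma$. This proves the first claim. Let $q$ be at distance $d\ge c$ from $\gamma$. The segment from $q$ to its nearest point is normal to $\gamma$. By (W1), the squared distance from $q$ to an adjacent foot is at most $d^2+K(1+d)/\ell^2$. This proves the second claim.
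\end{proof}

\subsection{Transfers of mass between walls}

Let $\Psi$ map the disc of radius $\sqrt\rho$ onto $\Omega_\rho$, with a bi-Lipschitz constant $\Lambda$ independent of $\rho$. Let $\Omega'$ be the image of the concentric disc of radius $\sqrt\rho-4\Lambda\ell$. A \emph{node} is a point of the grid $\ell\mathbb T$ whose closed hexagonal cell meets $\Omega'$. Nodes are at least $3\ell$ away from $\partial\Omega_\rho$, and every point of $\Omega_\rho$ is within $K\ell$ of a node. The number $N$ of nodes is at least $c\rho/\ell^2$.

A \emph{block of size $k$} is a closed triangle $T\subset\Omega'$ bounded by grid lines, of side $k\ell$ with $k\ge10$. Let $\sigma_T$ be the mean of $\sigma$ over $T$. Fix a family of blocks with disjoint interiors. We introduce two kinds of convex \emph{bodies}.

\begin{itemize}
\item Each block $T$ contains an \emph{island}. This is a copy of the set $E$ of Lemma \ref{lem:patch} with its patch, concentric and parallel with $T$, and scaled so that the ideal cells have area $1/\sigma_T$. We take the largest $n$ for which its distance to $\partial T$ is at least $\ell$. That distance is then $\ell+O(1)$. The island \emph{owns} the nodes interior to $T$.
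\item Every other node is owned by a \emph{hub}, which is initially the disc of radius $\varepsilon\ell$ about it.
\end{itemize}

Bodies are joined by \emph{gates}. Each grid edge between nodes that meets the interior of no block is a gate between two hubs, oriented arbitrarily. There is also a gate from each hub on $\partial T$ at distance at least $4\ell$ from the corners of $T$ to the island of $T$. Its direction is the inner normal of $T$. The directions $\theta_e$ of the gates at a hub differ by multiples of $\pi/6$. The \emph{divergence} of a flow is its outflow minus its inflow.

Fix a smooth $2\pi$-periodic $\varphi_2\ge0$, supported within $1/100$ of $2\pi\mathbb Z$, with $\varphi_2(0)>0$ and $|\varphi_2|+|\varphi_2''|\le1/2$. Give each gate $e$ a parameter $t_e\in[-1,1]$. We deform each hub so that its support function about its node is
\[
\varepsilon\ell\Big(1+\sum_{e\text{ leaving the hub}}t_e\,\varphi_2(\theta-\theta_e)\Big).
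\]
Its radius of curvature stays in $[\varepsilon\ell/2,3\varepsilon\ell/2]$. So its boundary is a wall with $\bar\lambda\le6\varepsilon$. Distinct bodies are at least $(1-3\varepsilon)\ell$ apart. The \emph{territory} $U_B(t)$ of a body $B$ is the set of points of $\Omega_\rho$ for which $B$ is the nearest body.

The points equidistant from two disjoint compact convex sets form a null set, since at such points the two distance functions are $C^1$ with different gradients. So the territories partition $\Omega_\rho$ up to null sets, and their masses are continuous in $t$.

\begin{Lem}\label{lem:valve}
There are continuous functions $\Theta_e(t_e)$ with $\Theta_e(1)\ge c\varepsilon\ell^2$ and $\Theta_e(-1)\le-c\varepsilon\ell^2$ such that $\sigma(U_B(t))=\sigma(U_B(0))+\dv\Theta(B)$ for every body $B$.
\end{Lem}

\begin{proof}
Let $e$ leave the hub with node $a$, and let $\mathbf e$ be its unit direction. If $|q-a|\ge\ell/4$, the normal at the point of the hub nearest to $q$ makes an angle $O(\varepsilon)$ with $q-a$. So $t_e$ affects the distance from $q$ to the hub only in the cone of half-angle $1/50$ about $\mathbf e$.

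In this cone, points with $|q-a|\le0.45\ell$ belong to the territory of the hub for every $t$. Points with $|q-a|\ge0.55\ell$ never do, because the body across the gate comes within $O(\varepsilon\ell)$ of $a+\ell\mathbf e$. The rest of the cone lies in the disc $W_e$ of radius $\ell/10$ about $a+\ell\mathbf e/2$. All bodies except the two ends of $e$ are at least $0.8\ell$ from the centre of $W_e$, so only those two compete in $W_e$. In particular the discs $W_e$ are disjoint, and $t_e$ changes the territories only in $W_e$. Let $\Theta_e(t_e)$ be the mass gained there by the hub.

The territory of the hub grows with $t_e$. In a narrower cone of fixed angle, setting $t_e=1$ lowers the distance to the hub by at least $c\varepsilon\ell$, and setting $t_e=-1$ raises it by as much. Distances are $1$-Lipschitz. So on each ray of that cone an interval of length $c\varepsilon\ell$ changes territory, which gives the bounds.
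\end{proof}

\begin{Lem}\label{lem:route}
\begin{enumerate}[(a)]
\item Any two nodes $a,a'$ can be joined by a simple grid path of nodes that stays within $K(|a-a'|+\ell)$ of $a$, in such a way that each node lies on at most $K(\sqrt\rho/\ell)^3$ of these paths.
\item Each flow $j$ on the grid edges induces a flow $J$ on the gates, linear in $j$, with $\|J\|_\infty\le K\|j\|_\infty$. Its divergence at a body is the sum of $\dv j$ over the nodes that the body owns.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) Choose a point of $\Omega'$ in the hexagon of each node, and join the preimages of two such points by a segment. Its image lies in $\Omega'$, and the hexagons that it meets contain the required path. Now fix a node $a''$. There are $O(i)$ nodes $a$ at distance between $(i-1)\ell$ and $i\ell$ from it, where $1\le i\le K\sqrt\rho/\ell$. If the path from such an $a$ to $a'$ visits $a''$, then $\Psi^{-1}(a')$ lies within $K\ell$ of a fixed sector of angle $O(1/i)$. This leaves $O(\rho/(i\ell^2))$ choices for $a'$. Summing over $i$ gives the bound.

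(b) A grid edge is either a gate or contained in a block. In the second case, each of its ends is owned by the island or is joined to the island by at most five gates within distance $10\ell$. Send the flow of the edge along those gates. Each gate is used by $O(1)$ edges.
\end{proof}

In particular the graph of gates is connected. The masses $\sigma(U_B(0))$ add up to the integer $\rho$. By passing fractional parts from the leaves to the root of a spanning tree, we find integers $N_B$ with sum $\rho$ and a flow $J^0$ such that
\begin{equation}\label{eq:round}
\sigma(U_B(0))-N_B=\dv J^0(B),\qquad\|J^0\|_\infty\le1 .
\end{equation}
The body $B$ will receive $N_B$ sites.

\subsection{Resolution via a fixed point argument}

Let $n_B$ be $N_B$ minus the number of patch sites of $B$. This is the number of its wall sites. Let $p_B$ be the length of the parallel curve at distance $r$ from the undeformed body. Put $\sigma_B=\sigma_T$ for the island of $T$ and $\sigma_B=\sigma_-$ for a hub, and define
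\[
g^-=\frac\varepsilon\ell,\qquad g_B^+=\frac3{\sigma_Br},\qquad
\mathcal G_B=\Big\{g\in[g^-,g_B^+]^{n_B}:\sum_jg_j=p_B\Big\}.
\]

For each $k$, choose $\vartheta_k>0$ so small that the following holds in every block of size $k$ when $\|y\|_\infty\le\vartheta_k$. The displacement of Lemma \ref{lem:patch}(c) moves each site by at most $\ell^{-2}$. Each inner cell satisfies $|\sigma_T|V_i|-1-y_i|\le\vartheta_k/2$, and lies in a regular hexagon of area $(1+1/k)/\sigma_T$ centred at its site. This is possible because only finitely many $n$ occur for a given $k$. Put $\eta_k=\min(\ell^{-2},\vartheta_k/4)$. From now on we assume $\int_T|\sigma-\sigma_T|\le\eta_k$ for each block of size $k$.

The polytope $\mathcal G_B$ is not empty. Indeed, $U_B(0)$ contains the band of width $3r/2$ around $B$, whose area is at least $rp_B$ by Steiner's formula. For an island, the ideal cells lie in $B$ and cover the patch triangle. Also $U_B(0)\subset T$, because every point of $\partial T$ is within $\ell/2$ of a hub. Finally, $B$ has $O(p_B/\ell)$ gates. By \eqref{eq:round},
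\[
(1-o(1))\sigma_Brp_B\le n_B\le K\ell p_B,
\]
and so $n_Bg^-\le p_B\le n_Bg_B^+$.

The \emph{parameters} of the construction are:
\begin{itemize}
\item $t_e\in[-1,1]$ for each gate;
\item $y_i\in[-\vartheta_k,\vartheta_k]$ for each inner site in a block of size $k$;
\item $v_i\in[-M\ell^{-2},M\ell^{-2}]$ for each guard;
\item a vector $g\in\mathcal G_B$ for each body.
\end{itemize}
They range over a compact convex set $\mathcal X$. The parameters $t$ deform the hubs, $y$ displaces the patches, and $v$ puts bumps on the boundaries of the islands.

A bumped boundary $\gamma$ is a wall. Property (W1) is clear. For (W2), use the arc length of the original convex curve as parameter. The remainder $\gamma(u+h)-\gamma(u)-h\gamma'(u)$ differs by $O(Mh^2/\ell^2)$ from that of the convex curve. The latter is $O(h^2)$ and has a non-positive normal component. The two normals differ by $O(M/\ell^2)$. So (W2) holds with $\zeta=O(M/\ell^2)$.

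The deformations multiply the length $p_B$ by a factor $\theta=1+O(\varepsilon)$. On the wall of $B$ we place $n_B$ wall sites with gaps $h_j=\theta g_j$, starting from a base point that moves continuously with the wall. This defines $\rho$ sites that depend continuously on the parameters. Each site has a parameter of its own: $y_i$, $v_i$ or $g_i$.

Let $X$ be the set of placements $x=(x_1,\dots,x_\rho)$ such that the discs of radius $\delta$ about the sites are disjoint and contained in $\Omega_\rho$, and those of radius $R$ cover $\Omega_\rho$. By Lemma \ref{lem:wall}(b),(d), all our placements lie in $X$ for some $\delta>0$ and $R=K\ell$ that depend only on $\Omega$ and $\sigma_\pm$.

To deal with lost demand, we let the required masses depend on the placement. A \emph{target} is a continuous map $w:X\to\mathbb R^\rho$ with
\[
\sum_iw_i=\rho,\qquad\|w-1\|:=\sup_{x,i}|w_i(x)-1|\le\rho^{-1/2}.
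\]
We strengthen the assumption on the blocks to
\begin{equation}\label{eq:good}
\int_T|\sigma-\sigma_T|+\|w-1\|\le\eta_k\qquad\text{for each block $T$ of size $k$.}
\end{equation}
Put $\Phi_i=\sigma(V_i)-w_i(x)$.

\begin{Lem}\label{lem:sign}
If the parameter of site $i$ is at the upper end of its interval, then $\Phi_i>0$. If it is at the lower end, then $\Phi_i<0$.
\end{Lem}

\begin{proof}
The Voronoi cell in the plane of a site of an island is convex and misses $\partial T$, so it lies in $T$. For such sites \eqref{eq:good} gives
\begin{equation}\label{eq:area}
\big|\Phi_i-(\sigma_T|V_i|-1)\big|\le\eta_k .
\end{equation}
For inner sites the claim now follows from the choice of $\vartheta_k$.

\emph{Guards.} Let $V$ be the ideal cell of the undisplaced guard $p$ with respect to the bumped wall. Let $Y$ be the union of that wall and the other undisplaced patch sites. For $p'\in Y$, the function $|q-p'|^2-|q-p|^2$ is affine in $q$, non-negative on $V$ and at least $c$ at $p$. At each point of $\partial V$ it vanishes for some $p'$. Dilate $V$ about $p$ by $1\pm\xi$, with $\xi$ small. Then $\dist(q,Y)-|q-p|$ is at least $c\xi$ on the smaller dilate, and at most $-c\xi$ on the boundary of the larger one.

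Passing to the actual sites changes these distances by $O(\ell^{-2})$, by Lemma \ref{lem:wall}(d). So the convex set $V_i$ lies between the two dilates with $\xi=K\ell^{-2}$, and $|V_i|=|V|+O(\ell^{-2})$. The constant does not depend on $M$. For $M$ large, the claim follows from Lemma \ref{lem:patch}(b) and \eqref{eq:area}.

\emph{Wall sites with $g_j=g_B^+$.} No site is closer than $r$ to $z_{j-1}$ or $z_j$. For sites of the same wall this is Lemma \ref{lem:wall}(a). Patch sites of $B$ are at distance at least $r+c$, and sites of other bodies at least $\ell/2$. So $V_j$ contains the triangle $x_jz_{j-1}z_j$, whose area is $(1-o(1))\theta g_B^+r/2$. Hence $\sigma(V_j)\ge3/2-O(\varepsilon)-o(1)$ and $\Phi_j>0$.

\emph{Wall sites with $g_j=g^-$.} Choose coordinates in which $x_j=0$ and $z_{j-1},z_j$ are the points $(\pm h/2,r')$. Here $h\le2\varepsilon/\ell$ and $r'=(1-o(1))r$. By Lemma \ref{lem:wall}(c), both $|x_{j-1}|$ and $|x_{j+1}|$ are at most
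\[
d=(1+o(1))\bar\lambda\theta\,(g_B^++g^-)/2 .
\]
The bisectors of $x_j$ with these two sites pass through $z_{j-1}$ and $z_j$, and within $d/2$ of the origin. So they make angles $O(\ell^{-2})$ with the vertical. The cell contains $z_{j-1}$ and $z_j$, and therefore lies between them. The signed horizontal width between the bisectors is an affine function of the height. It equals $h$ at height $r'$, and lies in $(0,(1+o(1))d\,]$ at height $0$. Recall that $V_j$ lies within $R=K\ell$ of the origin.

If $B$ is a hub, then $\bar\lambda\le6\varepsilon$. Hence $|V_j|\le K\ell(h+d)=O(\varepsilon)$ and $\Phi_j<0$.

If $B$ is an island, the part of $V_j$ above height $r'$ has area $O(\ell h)=O(\varepsilon)$. The nearest guard $p$ has $|p|\le K$. Its height is at most $-c$, since the convex island contains a disc of radius $c$ about it. Points of $V_j$ have abscissa $O(1/\ell)$ and are at least as close to $0$ as to $p$, so their height is at least $-K$. Therefore
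\[
|V_j|\le\tfrac12rd+O(\varepsilon)+o(1)\le\tfrac14rg_B^++O(\varepsilon)+o(1).
\]
Thus $\sigma_T|V_j|\le3/4+O(\varepsilon)+o(1)$, and $\Phi_j<0$ by \eqref{eq:area}.
\end{proof}

\begin{Lem}\label{lem:flux}
There is a flow $J$ on the gates, continuous in the parameters, with $\|J\|_\infty=o(\ell^2)$ and
\[
\sum_{i\text{ site of }B}\Phi_i=\dv(\Theta+J)(B)\qquad\text{for every body }B.
\]
\end{Lem}

\begin{proof}
Let $\widetilde U_B$ be the union of the cells of the sites of $B$. By Lemma \ref{lem:valve} and \eqref{eq:round}, the sum equals
\[
\dv(\Theta+J^0)(B)+\big[\sigma(\widetilde U_B)-\sigma(U_B(t))\big]-\sum_{i\text{ site of }B}(w_i-1).
\]
We write each of the last two terms as the divergence of a small flow.

Let $Z_a$ be the set of points of $\Omega_\rho$ whose nearest node is $a$, and put
\[
e_{aB}=\sigma(\widetilde U_B\cap Z_a)-\sigma(U_B(t)\cap Z_a).
\]
Then $\sum_Be_{aB}=0$. Only $O(1)$ bodies can have $e_{aB}\ne0$, and each owns a node within $K\ell$ of $a$. A point inside a body is served by a site of that body. At points outside all bodies, the distances to a body and to its sites differ by at most one. So a point of $\widetilde U_B\cap U_{B'}(t)$ with $B\neq B'$ satisfies $|\dist(q,B)-\dist(q,B')|\le2$.

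Such points have area $o(\ell^2)$ in $Z_a$, uniformly. Otherwise, rescale by $1/\ell$, intersect the two bodies with a large fixed disc, and pass to a Hausdorff limit. This would give two disjoint compact convex sets with an equidistant set of positive area. Hence $e_{aB}=o(\ell^2)$. Send $e_{aB}$ to $a$ from a fixed nearby node owned by $B$, along the path of Lemma \ref{lem:route}(a). Each edge is used $O(1)$ times. Lemma \ref{lem:route}(b) then gives a flow of size $o(\ell^2)$ with divergence $\sigma(\widetilde U_B)-\sigma(U_B(t))$.

For the last term, distribute the indices of the sites of each body evenly among the nodes that it owns. Each node receives $O(\ell^2)$ indices. Let $\xi_a$ be the sum of $w_i-1$ over the indices at $a$. Then $\sum_a\xi_a=0$ and $|\xi_a|\le K\ell^2/\sqrt\rho$. Send $\xi_a/N$ from each node $a$ to every node. This flow has divergence $\xi$, and by Lemma \ref{lem:route}(a) its size is at most
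\[
K\Big(\frac{\sqrt\rho}\ell\Big)^3\frac{\ell^2}{N\sqrt\rho}\le K\ell .
\]
Another use of Lemma \ref{lem:route}(b) finishes the proof.
\end{proof}

\begin{Thm}\label{thm:place}
Given $\Omega$ and $\sigma_\pm$, there are positive numbers $\ell,\delta,R,\rho_0$ and $\eta_k$ $(k\ge10)$ with the following property. Let $\rho\ge\rho_0$, let $\sigma:\Omega_\rho\to[\sigma_-,\sigma_+]$ have mass $\rho$, and let $w$ be a target. Take any family of blocks with disjoint interiors that satisfies \eqref{eq:good}. Then there is $x\in X$ such that
\[
\sigma(V_i)=w_i(x)\qquad\text{for all }i=1,\dots,\rho .
\]
Moreover, each block $T$ of size $k$ is covered, apart from an area $O(k\ell^2)$, by at most $\sigma_T|T|$ cells contained in $T$. Each of these lies in a regular hexagon of area $(1+1/k)/\sigma_T$ centred at its site. If $\sigma$ is constant and $w\equiv1$, they are regular hexagons.
\end{Thm}

\begin{proof}
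For each gate put $\Phi_e=\Theta_e+J_e$. By Lemmas \ref{lem:valve} and \ref{lem:flux}, it is positive when $t_e=1$ and negative when $t_e=-1$. The functions $\Phi_e$ and $\Phi_i$ form a continuous vector field $\Phi$ on $\mathcal X$. Let $\Pi$ be the nearest point projection onto $\mathcal X$. By Brouwer's theorem, $\xi\mapsto\Pi(\xi-\Phi(\xi))$ has a fixed point $\xi$. As in \cite{HS}, it satisfies
\begin{equation}\label{eq:vi}
\langle\Phi(\xi),\xi'-\xi\rangle\ge0\qquad\text{for all }\xi'\in\mathcal X .
\end{equation}
The sign conditions and \eqref{eq:vi} show that no $t_e$, $y_i$ or $v_i$ is at an end of its interval. So the corresponding components of $\Phi$ vanish. By Lemma \ref{lem:flux}, the values $\Phi_i$ on each wall then add up to zero.

Suppose that they are not all zero. Then $\Phi_i>0>\Phi_j$ for two sites of one wall. By Lemma \ref{lem:sign}, $g_i>g^-$ and $g_j<g_B^+$. Decreasing $g_i$ and increasing $g_j$ by the same small amount contradicts \eqref{eq:vi}. Hence $\Phi=0$.

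The cells in the second statement are those of the inner sites. If $\sigma$ is constant and $w\equiv1$, we fix $y=0$ throughout, and the equations of the inner sites hold automatically.
\end{proof}

\section{Asymptotic optimality of location alone}

\subsection{The limit of the bilevel problem}

\begin{Thm}\label{thm:main}
Under Assumptions 1--3 there is $\delta_0>0$, depending only on $\Omega$, $D$ and $s_\pm$, such that the following holds whenever $P$ lies in the disc of radius $\delta_0$ about $0$. The bilevel problem is feasible for all large $\rho$, and
\[
\lim_{\rho\to\infty}\mathrm{BL}_\rho=\lim_{\rho\to\infty}\mathrm{CP}_\rho=\min\{\mathcal F_\infty(\sigma):\sigma\text{ admissible}\}.
\]
If all loads are required to be equal, the common limit is $\mathcal F_\infty(\sigma^e)$.
\end{Thm}

\begin{proof}
By Theorem \ref{thm:lower}, it is enough to prove $\limsup\mathrm{BL}_\rho\le\mathcal F_\infty(\sigma)$ for every admissible $\sigma$. Apply Theorem \ref{thm:place} with the bounds \eqref{eq:bounds}, and take $\delta_0<\delta$. From now on $\ell$, $\delta$ and $R$ are constants. We transfer $D$ and $\sigma$ to $\Omega_\rho$ by $x=\sqrt\rho\,q$ and keep their names. Every $x\in X$ gives a suitable solution with $x_i+P\subset V_i$. Its loads, multiplied by $\rho$, are
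\[
\omega_i=\int_{V_i}D-\int_{x_i+P}D .
\]
We first choose a target that makes the solution feasible.

\emph{Case 1: $s_-=1$ or $s_+=1$.} Then $\sigma=\sigma^e$. Put $\beta_i=m^e+\alpha D(x_i)\ge1/2$. By \eqref{eq:equit},
\[
\omega_i=m^e+\beta_i(\sigma(V_i)-1)+e_i,\qquad
e_i=\alpha\int_{V_i}(D-D(x_i))\sigma-\int_{x_i+P}(D-D(x_i)).
\]
The errors $e_i$ vanish if $P=\{0\}$ or $D$ is constant. Otherwise $D$ is Lipschitz, so they are continuous on $X$ and $|e_i|\le K_1\alpha/\sqrt\rho$, with $K_1$ independent of $P$. Let $\bar e$ be their mean with weights $1/\beta_i$, and put
\[
w_i=1+(\bar e-e_i)/\beta_i .
\]
Then $\sum_iw_i=\rho$ and $\|w-1\|\le4K_1\alpha/\sqrt\rho$. So $w$ is a target if $\delta_0$ is small. The equations $\sigma(V_i)=w_i$ give $\omega_i=m^e+\bar e$ for all $i$. Thus the loads are exactly equal, and the congestion cost is $C(1)$.

\emph{Case 2: $s_-<1<s_+$.} We may assume that $s_\sigma$ stays in a compact subset of $(s_-,s_+)$. To see this, let $\sigma_\theta=(1-\theta)\sigma+\theta\sigma^e$ and $S_\pm(\sigma)=s_\pm m_\sigma\sigma-D(1-\alpha\sigma)$. Then
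\[
S_\pm(\sigma_\theta)=(1-\theta)S_\pm(\sigma)+\theta(s_\pm-1)m^e\sigma^e-s_\pm\theta(1-\theta)(m_\sigma-m^e)(\sigma-\sigma^e).
\]
Since $|m_\sigma-m^e|\le\alpha D_+$, we get $\pm S_\pm(\sigma_\theta)\ge c_1\theta$ with $c_1>0$ if $\delta_0$ is small. Also $\mathcal F_\infty(\sigma_\theta)\to\mathcal F_\infty(\sigma)$ as $\theta\to0$. So we may replace $\sigma$ by $\sigma_\theta$.

Now take $w\equiv1$. If $\sigma(V_i)=1$ for all $i$, then $\omega_i=\int_{V_i}D(1-\alpha\sigma)+O(\rho^{-1/2})$, and therefore
\[
s_i=\int_{V_i}s_\sigma\,\sigma+O(\rho^{-1/2}).
\]
So the solution is feasible for large $\rho$. By Jensen's inequality, the upper limit of its congestion cost is at most $\int_\Omega C(s_\sigma)\sigma$.

\emph{The remaining costs.} Fix $k\ge10$ and tile the plane by triangles of side $k\ell$ bounded by grid lines. For the triangles $T\subset\Omega'$, let $\sigma_T$ and $D_T$ be the means over $T$. Local averages converge in $L^1$, so
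\[
\frac1\rho\sum_T\int_T\big(|\sigma-\sigma_T|+|D-D_T|\big)\longrightarrow0 .
\]
Hence the triangles in $\Omega'$ that satisfy \eqref{eq:good} cover a fraction of $\Omega_\rho$ tending to one. Use them as blocks in Theorem \ref{thm:place}.

All cells have radius at most $R$, and their masses tend to one uniformly. So the empirical measure of the root points converges weakly to $\sigma$. The installation and lost demand costs therefore converge to the corresponding terms of $\mathcal F_\infty(\sigma)$.

On the nearly hexagonal cells we may replace $D$ by $D_T$, with an error that tends to zero. They then contribute at most
\[
\frac1\rho\sum_T\sigma_T|T|\,D_T\,\big(G(\sigma_T)+O(1/k)\big)
\]
to the distribution cost. The other cells cover a fraction of $\Omega_\rho$ with upper limit $O(1/k)$, and on them the utility is at most $f(R)$. Since $R$ does not depend on $k$, we conclude that $\limsup\mathrm{BL}_\rho\le\mathcal F_\infty(\sigma)+O(1/k)$. Let $k\to\infty$.
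\end{proof}

\begin{Cor}\label{cor:point}
Let $\Omega$ and $D$ satisfy Assumption 1, and let $p>0$. For all large $\rho$ there are $\rho$-point sets $Q\subset\Omega$ whose Voronoi cells all have demand exactly $1/\rho$. Taking the infimum over these sets,
\[
\lim_{\rho\to\infty}\rho^{p/2}\inf_Q\int_\Omega\dist(q,Q)^pD(q)\,dq=\int_{H(1)}|x|^p\,dx\cdot\int_\Omega D^{1-p/2}\,dq .
\]
The limit is the same if any partition into equal loads may be imposed.
\end{Cor}

\begin{proof}
Take $P=\{0\}$, $f(t)=t^p$, $s_\pm=1$ and $I=C=L=0$. Then $\sigma^e=D$.
\end{proof}

For $p\ge2$ and non-uniform $D$, even the last assertion is not covered by the limit theorems of \cite{Qu}. For uniform demand we can say more.

\begin{Thm}\label{thm:uniform}
Let $D$ be constant, and let $P$ be as in Theorem \ref{thm:main} with $s_\pm=1$. For all large $\rho$ there is a suitable solution whose best reply has exactly equal loads, and in which all but $O(\sqrt\rho\log\rho)$ Voronoi cells are regular hexagons. Its distribution cost is at most
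\[
U^*+O\Big(\frac{\log\rho}{\sqrt\rho}\Big),\qquad U^*=\frac1{|\Omega|}\int_{H(|\Omega|)\setminus P}f(|x|)\,dx .
\]
If $\Omega$ is a convex polygon with at most six sides, every suitable solution with any partition, balanced or not, has distribution cost at least $U^*$.
\end{Thm}

\begin{proof}
Here $\sigma^e=1/|\Omega|$ and $w\equiv1$, so \eqref{eq:good} holds for blocks of every size. Consider nested tilings by triangles of side $2^j\ell$, $j\ge4$, and take as blocks the maximal triangles contained in $\Omega'$. A block of size $2^j$ lies within $O(2^j)$ of $\partial\Omega_\rho$, so there are $O(2^{-j}\sqrt\rho)$ of them. The blocks miss an area $O(\sqrt\rho)$. By Theorem \ref{thm:place}, regular hexagons cover each block of size $2^j$ except for an area $O(2^j)$.

There are $O(\log\rho)$ sizes and all cells have the same area, which gives the count. Each hexagon contributes $U^*/\rho$ to the cost, and each other cell at most $f(R)/\rho$. The lower bound is \eqref{eq:moment} with $S=\Omega$, after subtracting the part under the facilities as in Theorem \ref{thm:lower}.
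\end{proof}

This also determines the optimal solutions for the original objective of \cite{MPR}, which omits the distribution cost, in the setting of Theorem \ref{thm:uniform}. Suppose that installation costs are constant and that all facilities have the same strictly convex congestion cost. By Jensen's inequality, for large $\rho$ the optimal solutions are exactly those with equal loads.

\subsection{Examples}

The first two examples use the following fact. \emph{In any partition of a square into convex polygons, some polygon has at most five sides.} Indeed, the polygon corners that meet at a point have mean angle at most $2\pi/3$, with strict inequality at the corners of the square. A polygon with six or more sides has mean angle at least $2\pi/3$.

\medskip
\noindent\emph{Example 1 (some bound on the size is necessary).} Let the demand be uniform on the unit square, and let $P$ be a disc of area $\alpha$ centred at $0$. We drop the bound on $\alpha$ in Assumption 2. If $\alpha<\pi/\sqrt{12}=0.9068\ldots$, suitable solutions exist for large $\rho$, so the centralized problem with equal loads is feasible. Each facility lies in its Voronoi cell, so equal loads in the bilevel problem force all cells to have area $1/\rho$. A polygon with at most five sides that contains a disc of area $\alpha/\rho$ has area at least $5\tan(\pi/5)\alpha/(\pi\rho)$. Hence the bilevel problem is infeasible for every $\rho$ when $\alpha>\pi/(5\tan(\pi/5))=0.8648\ldots$.

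\medskip
\noindent\emph{Example 2 (equal loads have a price for the largest distance).} Take point facilities and uniform demand on the unit square. By Theorem \ref{thm:uniform}, equal loads cost nothing in the limit for the mean of any power of the distance. The minimum equitable radius of \cite{SD} is different. A convex polygon with at most five sides in a disc of radius $t$ has area at most $\frac52\sin(2\pi/5)t^2$. So equal loads force a covering radius of at least $0.6485\,\rho^{-1/2}$. Without the load constraint, the optimal radius is asymptotic to $(2/(3\sqrt3\rho))^{1/2}<0.6205\,\rho^{-1/2}$, by Kershner's theorem \cite{Ke}. The lower limit of the ratio is at least $1.045$.

\medskip
\noindent\emph{Example 3 (the lower bound on the demand cannot simply be dropped).} Let $D$ be uniform on the union of two disjoint closed squares in $\Omega$, each with irrational demand. Take point facilities, equal loads, $f(t)=t$ and $I=C=L=0$. Remove a thin strip from each square, of total demand $1/\rho$, so that the remaining demands are multiples of $1/\rho$. Give both strips to one facility, and cut the rest into rectangles of equal demand and diameter $O(\rho^{-1/2})$. This shows that $\mathrm{CP}_\rho$ is bounded.

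In the bilevel problem, some Voronoi cell must meet both squares. Let $2d$ be their distance. Then some point of one square has no root point within distance less than $d$. A fixed amount of demand therefore travels at least $d/2$, and $\mathrm{BL}_\rho$ grows at least like $\sqrt\rho$.

\section{Conclusions}

Under the assumptions of Theorem \ref{thm:main}, a planner with many facilities gains nothing to leading order from access charges or from the power to assign customers. Locations alone can meet the capacity bounds, even when these leave no slack, at the same limit cost.

Several questions remain. Our constant $\delta_0$ is very small, and we do not know the largest area fraction compatible with equal loads; Example 1 bounds it for discs in a square. The sharp constant for the minimum equitable radius is also unknown. The proof uses Brouwer's theorem and does not give an efficient algorithm. Finally, we have not treated other norms, utilities that depend on a non-circular shape, or higher dimensions.

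\end{document}
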